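# Two Dimension-Dependent Lower Bounds for Mann-Type Algorithms for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case residual at the $n$-th iterate of two Mann-type algorithms of Wu and Postolache, when the unknown lies in $\mathbb R^d$ and the weights lie in a fixed compact subinterval of $(0,1)$. The best of the first $n$ iterates has residual $O(n^{-1/2})$, but the last one can be much worse. For constant weights and nonexpansive mappings, the worst-case exponent lies between $\frac14+\frac1{4d+4}$ and $\frac14+\frac3{2d}$. One linear mapping and one projection onto a half-plane already rule out the exponent $\frac12$ in $\mathbb R^7$. For variable weights, the worst-case exponent is exactly $2^{-d}$ for affine nonexpansive mappings and $2^{-\Theta(d)}$ for general ones.

*Mathematics Subject Classification.* 47J25; 47H09; 65J15.

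*Keywords.* Split common fixed point problems, Nonexpansive mappings, Mann-type algorithm, Last iterate, Lower bounds.

## 1. Introduction

The split feasibility problem of Censor and Elfving [6] asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. Its standard solver is Byrne's CQ algorithm [4]. Censor and Segal [7] replaced the two sets by fixed point sets. Given real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$, they sought $x\in Fix(T)$ with $Ax\in Fix(S)$ by the iteration
$$x_{n+1}=T(x_n+\gamma A^*(S-I)Ax_n). \tag{1}$$
A relaxed version is due to Moudafi [10].

Wu and Postolache [12] treated more than two nonexpansive mappings. For the problem
$$x\in Fix(R),\qquad Ax\in Fix(T)\cap Fix(S), \tag{2}$$
they proposed
$$\begin{cases}y_n=x_n+\gamma A^*(T-I)Ax_n,\\ z_n=x_n+\delta A^*(S-I)Ax_n,\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nRz_n.\end{cases}\tag{3}$$
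For the problem
$$x\in Fix(T)\cap Fix(R)\cap Fix(U),\qquad Ax\in Fix(S), \tag{4}$$
they proposed
$$\begin{cases}y_n=x_n+\delta A^*(S-I)Ax_n,\\ z_n=(1-\beta_n)y_n+\beta_nTy_n,\\ w_n=(1-\gamma_n)y_n+\gamma_nRy_n,\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nUw_n,\end{cases}\tag{5}$$
where our $\delta$ stands for their product $\gamma\delta$. Both algorithms converge weakly [12, Theorems 3.4 and 3.1].

Let $r(x)$ be the sum of the violations of the individual constraints:
$$r(x)=\begin{cases}\|x-Rx\|+\|(I-T)Ax\|+\|(I-S)Ax\|&\text{for (2)},\\ \|x-Tx\|+\|x-Rx\|+\|x-Ux\|+\|(I-S)Ax\|&\text{for (4)}.\end{cases}$$
The estimates in [12] imply $\min_{k\le n}r(x_k)=O(n^{-1/2})$. It is natural to ask whether their theorems can be strengthened to such a bound for $r(x_n)$ itself.

Several known results point that way. The bound holds for Mann's iteration of a single mapping, with arbitrary weights bounded away from $0$ and $1$ [3, 8]. It holds for the CQ algorithm with a small constant step, by the theory of the projected gradient method [1]. With several general mappings, however, a short step may result from cancellation between large residuals. Rates are known under regularity assumptions [2, 5], with constants that depend on the problem.

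The closest work we know is that of Evron, Moroshko, Ward, Srebro and Soudry [9]. For cyclic projections onto a fixed number of subspaces of $\mathbb R^d$, they bounded the residual by $O(\min\{n^{-1/4},\sqrt{d/n}\})$; see also [11]. In that linear theory, every fixed dimension has the exponent $\frac12$.

We show that this fails for (3) and (5) once a mapping is nonlinear or a weight varies. Under the assumptions of Section 2, the exponent $\theta$ of the worst-case residual $n^{-\theta}$ in dimension $d$ is as follows.

| | affine nonexpansive mappings | all nonexpansive mappings |
|---|---|---|
| constant weights | $\theta=\frac12$ | $\frac14+\frac1{4(d+1)}\le\theta\le\frac14+\frac3{4\lceil d/2\rceil}$ |
| variable weights | $\theta=2^{-d}$ | $2^{-1700d}\le\theta\le2^{-d}$ |

The upper left entry follows from the trace argument of [9] and is included for comparison. The other three are our results. As usual in worst-case analysis, the examples depend on $n$. In the right column we do not determine the best coefficient of $1/d$ or the best base of the exponential.

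## 2. Preliminaries

This section fixes the setting and proves two lemmas.

We assume $\|A\|=1$, which for $A\neq0$ is a rescaling of $H_2$ and of the step sizes. We fix $\gamma,\delta\in(0,1)$ and $0<a<b<1$, and require the weights $\alpha_n,\beta_n,\gamma_n$ to lie in $[a,b]$. Up to finitely many weights, these are the conditions of [12]. The letters $c,C$ denote positive constants that may change from line to line and depend only on $a,b,\gamma,\delta$. In particular, they do not depend on $d$ or $n$. Unless stated otherwise, each result holds for both (3) and (5).

**Definition 2.1.** *For $d,n\ge1$, let $F_d(n)$ be the supremum of $r(x_n)$ over all problems with nonexpansive mappings and $\dim H_1\le d$, all $x_0$ within distance $1$ of a solution $p$, and all weights in $[a,b]$. Let $E_d(n)$ be the supremum when each weight sequence is constant. Write $F_d^{\rm aff}(n)$ and $E_d^{\rm aff}(n)$ when the mappings are also affine.*

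We write a step of either algorithm as $x_{k+1}=V_kx_k$. The first lemma is a two-point form of the estimates in [12].

**Lemma 2.2.** *There are $L\ge1$, depending only on $a,b,\gamma,\delta$, and mappings $g_k$ from $H_1$ to a Hilbert space such that, for all $x,x'\in H_1$,*
$$\|V_kx-V_kx'\|^2+\|g_kx-g_kx'\|^2\le\|x-x'\|^2, \tag{6}$$
$$L^{-1}r(x)\le\|g_kx\|\le Lr(x),\qquad \|V_kx-x\|\le Lr(x),\qquad |r(x)-r(x')|\le L\|x-x'\|. \tag{7}$$
*For constant weights, $V_k$ and $g_k$ do not depend on $k$.*

*Proof.* Put $h=(I-S)Ax-(I-S)Ax'$. Nonexpansiveness of $S$ gives $2\langle A(x-x'),h\rangle\ge\|h\|^2$, so
$$\|x-x'-\delta A^*h\|^2\le\|x-x'\|^2-\delta(1-\delta)\|h\|^2.$$
The same holds for $T$ and $\gamma$ in (3). We combine this with the identity
$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2.$$
Let $y,z,w$ be the intermediate points computed from $x$. For (3), we obtain (6) when $g_kx$ has the components
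$$(I-T)Ax,\qquad (I-S)Ax,\qquad Rz-y,$$
multiplied by the square roots of $(1-\alpha_k)\gamma(1-\gamma)$, $\alpha_k\delta(1-\delta)$ and $\alpha_k(1-\alpha_k)$. For (5), the components are
$$(I-S)Ax,\qquad Ty-y,\qquad Ry-y,\qquad Uw-z,$$
multiplied by the square roots of $\delta(1-\delta)$, $(1-\alpha_k)\beta_k(1-\beta_k)$, $\alpha_k\gamma_k(1-\gamma_k)$ and $\alpha_k(1-\alpha_k)$.

All these factors lie in $[c,1]$. The intermediate points and $V_kx$ are within $C\min\{r(x),\|g_kx\|\}$ of $x$. Replacing the intermediate points by $x$ turns the norms of the displayed components into the terms of $r(x)$. This gives the first two assertions of (7). Finally, $r$ is $8$-Lipschitz. □

Taking $x'=p$, we see that $\|x_k-p\|$ is nonincreasing. If $\|x_0-p\|\le1$, then
$$\sum_{k\ge0}r(x_k)^2\le L^2. \tag{8}$$

**Example 2.3.** Let $A:\mathbb R\to\mathbb R^2$ be given by $Ax=(x,0)$. Let $S$ be the rotation through $n^{-1/2}$, let the other mappings be the identity, and let $x_0=1$. Each step multiplies the iterate by a number in $[1-\frac1{2n},1]$. Thus $x_n\ge\frac12$ and $r(x_n)\ge\frac12\sin(n^{-1/2})$. Hence all four quantities in Definition 2.1 are at least $\frac14n^{-1/2}$.

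The next lemma is used only for nonlinear mappings with variable weights. We have not optimized its constant.

**Lemma 2.4.** *Let $y_1,\dots,y_M$ be distinct points of $\mathbb R^d$ such that $\|y_{k+1}-y_j\|\le\|y_k-y_j\|$ whenever $j<k<M$. Then $M\le1653d+1$.*

*Proof.* Assume $M\ge2$ and $y_M=0$. For $k<M$ put
$$v_k=y_{k+1}-y_k,\qquad \ell_k=\|v_k\|,\qquad \Delta_k=\operatorname{diam}\{y_k,\dots,y_M\}.$$
All points after $y_k$ are within $\ell_k$ of it. Hence $\|y_k\|\le\ell_k\le\Delta_k\le2\ell_k$ and $\ell_{k+1}\le2\ell_k$.

Consider the nonempty sets $I_s=\{k<M:2^{-s-1}<\Delta_k\le2^{-s}\}$, $s\in\mathbb Z$. They are consecutive intervals, and $2^{-s-2}<\ell_k\le2^{-s}$ on $I_s$. Put $w_s=2^sy_{\min I_s}$, so that $\|w_s\|\le1$.

For $j<k$ we have $\|y_j\|\le\|y_k-y_j\|$, that is, $2\langle y_j,y_k\rangle\le\|y_k\|^2$. Thus $\langle w_s,w_t\rangle\le2^{s-t-1}$ for $s<t$. It follows that $\|\sum\lambda_sw_s\|^2\le2\sum\lambda_s^2$ for nonnegative $\lambda_s$. Separating positive and negative coefficients gives the same bound with $4$ in place of $2$ for all real $\lambda_s$. By duality,
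$$\sum_s\langle w_s,y\rangle^2\le4\|y\|^2\qquad(y\in\mathbb R^d). \tag{9}$$

For $j<k<M$ let $f_{jk}=\|y_k-y_j\|^2-\|y_{k+1}-y_j\|^2\ge0$. Fix $j\in I_s$. Telescoping gives
$$\sum_{k\in I_s,\,k>j}\frac{f_{jk}}{\ell_k}\le2^{s+2}\ell_j^2\le4\ell_j,$$
and, for $t>s$,
$$\sum_{k\in I_t}\frac{f_{jk}}{\ell_k}\le2^{t+2}\big(\|2^{-t}w_t-y_j\|^2-\|y_j\|^2\big)\le2^{2-t}+8|\langle w_t,y_j\rangle|.$$
Squaring, summing over the intervals and using (9), we get
$$\sum_{k>j}\frac{f_{jk}^2}{\ell_k^2}\le\Big(16+\big(\tfrac{16}{\sqrt3}+16\big)^2\Big)\ell_j^2\le660\,\ell_j^2.$$

Let $G$ be the Gram matrix of the unit vectors $v_k/\ell_k$. For $k\ge j+2$ we have $2\langle v_j,v_k\rangle=f_{j+1,k}-f_{jk}$, so $4\langle v_j,v_k\rangle^2\le f_{j+1,k}^2+f_{jk}^2$. Therefore
$$\sum_{k\ge j+2}G_{jk}^2\le165\,\frac{\ell_j^2+\ell_{j+1}^2}{\ell_j^2}\le825,$$
and $\operatorname{tr}G^2\le1653(M-1)$. Since $G$ has rank at most $d$, we have $(M-1)^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2$. The lemma follows. □

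## 3. Rate of convergence with constant weights

Our first example follows a slowly damped rotation of $m$ planes. The frequencies are chosen so that the $m$ phases line up at time $n$, and not for a long time before. The orbit then meets a half-space constraint only during its last steps, where the whole violation of that constraint is concentrated.

**Theorem 3.1.** *Fix constant weights in $[a,b]$. Let $m\ge1$ and $n\ge2/(a(1-b))$. There are a problem with $H_1=\mathbb R^{2m+1}$ and $H_2=\mathbb R^2$, having $0$ as a solution, and a unit vector $x_0$, such that*
$$\|(I-S)Ax_n\|\ge\frac cm\,n^{-\frac14-\frac3{4(m+1)}}. \tag{10}$$
*Here $S$ is the projection onto a half-plane, one other mapping is linear and nonexpansive, and the remaining mappings are the identity.*

*Proof.* Put
$$\theta_0=a(1-b),\qquad \omega=\sqrt{\frac{\theta_0}{2n}},\qquad s=n^{-\frac1{2(m+1)}},\qquad \eta=1-\cos s,\qquad \rho=e^{-1/n}.$$
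Then $\omega\le s\le1$ and $s^2/3\le\eta\le s^2/2$.

First, we choose the frequencies. Let $\varphi_1=1$. For an integer $\tau\ge1$, the points $(\varphi_2,\dots,\varphi_m)\in[0,1]^{m-1}$ with $\operatorname{dist}(\tau\varphi_j,\mathbb Z)<s/2$ for all $j\ge 2$ form a set of measure $s^{m-1}$. Since $\omega ns^2\cdot s^{m-1}=\omega\sqrt n<1$, we can choose the $\varphi_j$ so that
$$\max_j\operatorname{dist}(\tau\varphi_j,\mathbb Z)\ge s/2\quad\text{for all integers }1\le\tau\le\omega ns^2. \tag{11}$$
When $m=1$, there are no such integers.

Next, we define the mappings. Identify $H_1$ with $\mathbb C^m\times\mathbb R$ and set
$$W=\operatorname{diag}(\rho e^{i\varphi_1\omega},\dots,\rho e^{i\varphi_m\omega},\rho^2),\qquad W_\theta=I-\theta^{-1}(I-W).$$
The mapping $W_\theta$ is nonexpansive for $\theta\ge\theta_0$. Indeed, each of the first $m$ entries $\lambda$ of $W$ satisfies
$$|1-\lambda|^2\le n^{-2}+\omega^2\le\theta_0/n\le2\theta(1-\rho)\le2\theta\operatorname{Re}(1-\lambda),$$
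and the last entry satisfies $0\le1-\rho^2\le2/n\le\theta$. Let
$$\nu=\Big(1,\dots,1,-\frac{m-\eta}{\sqrt m}\Big),\qquad \kappa=\frac{\omega}{12ms},$$
so that $\kappa\|\nu\|^2\le\omega/(6s)\le1$. Choose a unit vector $u\perp\nu$ and define
$$Ax=(\langle x,u\rangle,\sqrt\kappa\,\langle x,\nu\rangle),\qquad S(t_1,t_2)=(t_1,\min\{t_2,0\}).$$
Then $\|A\|=1$ and $A^*(S-I)Ax=-\kappa\langle x,\nu\rangle_+\nu$.

In (3) take $T=I$ and $R=W_\alpha$. In (5) take $R=U=I$ and $T=W_{(1-\alpha)\beta}$. Here $\alpha,\beta$ are the constant values of $\alpha_k,\beta_k$. The step mappings are, respectively,
$$Vx=Wx-\alpha\delta\kappa\langle x,\nu\rangle_+W_\alpha\nu\qquad\text{and}\qquad Vx=Wx-\delta\kappa\langle x,\nu\rangle_+W\nu.$$
In both cases $V$ is nonexpansive and positively homogeneous, and
$$\|Vx-Wx\|\le\kappa\|\nu\|\langle x,\nu\rangle_+. \tag{12}$$

We now examine the orbit of $W$ that ends at $\zeta=(1,\dots,1,\sqrt m)$. We have $\langle W^{-k}\zeta,\nu\rangle=e^{k/n}\psi(k)$, where
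$$\psi(k)=\eta-\sum_{j=1}^m\big(1-\cos(\varphi_j\omega k)\big)-(m-\eta)(e^{k/n}-1).$$
Clearly $\psi(k)\le\psi(0)=\eta$ for $k\ge0$. We claim that
$$\psi(k)\le0\qquad\text{for }k\ge s/\omega. \tag{13}$$
If $k\ge ns^2$, then $(m-\eta)(e^{k/n}-1)\ge s^2/2\ge\eta$, as required.

Suppose $s/\omega\le k<ns^2$. It suffices to find $j$ with $\operatorname{dist}(\varphi_j\omega k,2\pi\mathbb Z)\ge s$. If $j=1$ fails, write $\omega k=2\pi\tau+\xi$ with $\tau\in\mathbb Z$ and $|\xi|<s$. Since $\omega k\ge s$, we have $1\le\tau\le\omega k<\omega ns^2$. By (11), some $j$ satisfies
$$\operatorname{dist}(\varphi_j\omega k,2\pi\mathbb Z)\ge\pi s-|\xi|\ge s.$$
This proves (13).

Finally, start the algorithm at $x_0=W^{-n}\zeta$, which has norm at most $e^2\sqrt{2m}$. By nonexpansiveness of $V$, (12) and (13),
$$\|x_n-\zeta\|\le\sum_{k=1}^n\|V(W^{-k}\zeta)-W(W^{-k}\zeta)\|\le\kappa\|\nu\|\,\frac s\omega\,e\eta.$$
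Hence $\langle x_n,\nu\rangle\ge\eta(1-e/6)\ge\eta/2$, and
$$\frac{\|(I-S)Ax_n\|}{\|x_0\|}\ge\frac{\sqrt\kappa\,\eta}{2e^2\sqrt{2m}}\ge\frac cm\,\omega^{1/2}s^{3/2}.$$
By positive homogeneity we may normalize $x_0$, which gives (10). □

The example postpones the return of the orbit to an earlier position. In finite dimension, returns cannot be postponed indefinitely, and this gives an upper bound of the same form.

**Theorem 3.2.** *For all $d,n\ge1$,*
$$E_d(n)\le Cn^{-\frac14-\frac1{4(d+1)}}\qquad\text{and}\qquad E_d^{\rm aff}(n)\le C\sqrt{d/n}.$$

*Proof.* Write $V=V_k$ and $g=g_k$. The numbers $\|x_{k+1}-x_k\|$ are nonincreasing. By (7) and (8),
$$\|x_{k+1}-x_k\|\le L^2/\sqrt{k+1}. \tag{14}$$

Let $0<\sigma\le1$. The unit ball about $p$ can be covered by at most $\sigma^{-d}$ balls of radius $3\sigma$. So there is a set $J$ of at least $n\sigma^d/2$ integers in $[n/2,n]$ such that the points $x_j$, $j\in J$, are within $6\sigma$ of each other. Let $j_0=\min J$. Applying $V^{n-j}$ gives
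$$\|x_n-x_{n-j+j_0}\|\le6\sigma\qquad(j\in J).$$
The indices $n-j+j_0$ are distinct and lie in $[n/2,n]$. By (8), one of them, say $i$, satisfies $r(x_i)^2\le2L^2/(n\sigma^d)$. By (6) and (14),
$$\begin{aligned}\|gx_n-gx_i\|^2&\le\|x_n-x_i\|^2-\|x_{n+1}-x_{i+1}\|^2\\&\le2\|x_n-x_i\|\big(\|x_{n+1}-x_n\|+\|x_{i+1}-x_i\|\big)\le C\sigma/\sqrt n.\end{aligned}$$
Now (7) gives
$$r(x_n)^2\le C\Big(\frac1{n\sigma^d}+\frac\sigma{\sqrt n}\Big).$$
Taking $\sigma=n^{-1/(2(d+1))}$ proves the first bound.

For the second we use the trace argument of [9]. After translating $H_1$ and $H_2$, we have $p=0$ and $V$ is linear. The matrices $B_k=(V^k)^*(I-V^*V)V^k$ are positive semidefinite. Their traces sum to at most $d$, and they are nonincreasing because $B_{k+1}=V^*B_kV$. Hence
$$\|gx_n\|^2\le\langle B_nx_0,x_0\rangle\le\operatorname{tr}B_n\le d/(n+1).\qquad\square$$

Take $m=\lceil d/2\rceil-1$ in Theorem 3.1, and use Example 2.3 when $d\le2$ or $n<2/\theta_0$. This gives the following.

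**Corollary 3.3.** *For all $d,n\ge1$,*
$$\frac cd\,n^{-\frac14-\frac3{4\lceil d/2\rceil}}\le E_d(n)\le Cn^{-\frac14-\frac1{4(d+1)}}.$$
*In particular, $E_7(n)\ge cn^{-7/16}$, and $\frac14$ is the largest exponent valid for constant weights in all finite dimensions.*

The mapping $W=\frac12(I+W_{1/2})$ is firmly nonexpansive, since $\theta_0\le\frac12$. With $T=W$, the step mapping of (1) is nonexpansive, positively homogeneous and satisfies (12). So the same proof applies to the Censor–Segal iteration.

**Corollary 3.4.** *For $m$ and $n$ as in Theorem 3.1, the bound (10) holds for an instance of (1) in $\mathbb R^{2m+1}$ with $\|A\|=\|x_0\|=1$ and solution $0$, in which $T$ is linear and firmly nonexpansive and $S$ is the projection onto a half-plane.*

## 4. Rate of convergence with variable weights

We now let the weights vary, as [12] does. Then each dimension can cost a square root, even for linear mappings and monotone weights.

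**Theorem 4.1.** *For all $d,n\ge1$ we have $F_d^{\rm aff}(n)\ge cn^{-1/2^d}$. This bound is attained with linear mappings, a nondecreasing sequence $\{\alpha_k\}$, and the other weights constant.*

*Proof.* Put $\mu=\min\{a,\gamma,\delta\}$ and $n_j=n^{1/2^j}$, so that $n_j=n_{j+1}^2$. We will fix a small $\varepsilon\in(0,\frac1{16}]$ depending only on $a,b,\gamma,\delta$. The constants $C$ in this proof do not depend on $\varepsilon$.

Assume first that $n_d\ge1/\varepsilon$. Then
$$n_j\ge\varepsilon^{-1-(d-j)}\qquad(0\le j\le d). \tag{15}$$
For $0\le j\le d$ set
$$\sigma_j=\frac{\varepsilon\,4^{j-d}}{n_j},\qquad q_j=\frac{8\sigma_j^2}\mu,\qquad t_j=a+(b-a)2^{j-d}.$$
For small $\varepsilon$ we have $q_d\le\mu/2$.

Let $e_1,\dots,e_{d+1}$ be the standard basis of $\mathbb R^{d+1}$. For $1\le j\le d$, let $J_j$ send $e_j$ to $e_{j+1}$, send $e_{j+1}$ to $-e_j$, and vanish on the other basis vectors. For $t\in[0,1]$ define
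$$D=\operatorname{diag}(q_1,\dots,q_d,q_d),\qquad K_t=\sum_{j=1}^d(t-t_{j-1})\sigma_jJ_j,\qquad B_t=D-K_t.$$
The matrix $K_t$ is skew. Since the $\sigma_j$ increase,
$$\|K_tv\|^2\le2\sum_{j=1}^d\sigma_j^2(v_j^2+v_{j+1}^2)\le\frac\mu2\langle Dv,v\rangle.$$
Thus $\|B_tv\|^2\le(2q_d+\mu)\langle Dv,v\rangle\le2\mu\langle B_tv,v\rangle$. This means that $I-B_t/\theta$ is nonexpansive for every $\theta\ge\mu$. The same holds with $B_t$ replaced by $B'=\operatorname{diag}(0,\dots,0,q_d,q_d)-\sigma_dJ_d$.

Let $A:\mathbb R^d\to\mathbb R^{d+1}$ be the inclusion. In (3) take
$$R=I,\qquad T=I-B_0/\gamma,\qquad S=I-B_1/\delta.$$
In (5) take $\beta_k=\gamma_k=a$ and
$$U=I,\qquad T=I-A^*B_0A/a,\qquad R=I-A^*B_1A/a,\qquad S=I-B'/\delta.$$
All these mappings are linear and nonexpansive. Since $B_t$ is affine in $t$, the step with $\alpha_k=t$ is, respectively,
$$V^{(t)}=I-A^*B_tA\qquad\text{or}\qquad V^{(t)}=(I-A^*B_tA)(I-q_de_de_d^{\mathsf T}).$$

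We show that the weight $t_j$ carries $e_j$ almost to $e_{j+1}$. For $1\le j<d$ put
$$\omega_j=(t_j-t_{j-1})\sigma_j,\qquad N_j=\Big\lfloor\frac\pi{2\omega_j}\Big\rfloor\le C\varepsilon^{-1}8^{d-j}n_j.$$
At $t=t_j$ the coefficient of $J_{j+1}$ vanishes, so $\operatorname{span}\{e_1,\dots,e_{j+1}\}$ is invariant under $V^{(t_j)}$. On this subspace,
$$\|V^{(t_j)}-\exp(\omega_jJ_j)\|\le2q_{j+1}+\omega_j^2+\sum_{1\le i<j}\sigma_i\le C\sigma_{j+1}^2+2\sigma_{j-1}.$$
By the definitions and (15),
$$N_j\sigma_{j+1}^2\le C\varepsilon2^{j-d},\qquad N_j\sigma_{j-1}\le\frac{C2^{d-j}}{n_j}\le C\varepsilon2^{j-d},\qquad \omega_j\le\varepsilon2^{j-d}.$$
The vector $\exp(N_j\omega_jJ_j)e_j$ is within $\omega_j$ of $e_{j+1}$. Both matrices being compared are nonexpansive, so the errors of the $N_j$ steps add, and
$$\|(V^{(t_j)})^{N_j}e_j-e_{j+1}\|\le C\varepsilon2^{j-d}. \tag{16}$$

By (15) we also have $N_j\le C(8\varepsilon)^{d-j}n_j^2\le C(8\varepsilon)^{d-j}n$. Hence $N_0=n-\sum_{j=1}^{d-1}N_j$ is nonnegative for small $\varepsilon$.

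Start at $x_0=e_1$. Use the weight $t_j$ for $N_j$ steps, for $j=0,\dots,d-1$ in this order, and keep the last weight afterwards. Each of the first $N_0$ steps multiplies $e_1$ by a number in $[1-2q_1,1]$, and $nq_1\le C\varepsilon^2$. Adding the errors (16), we obtain $\|x_n-e_d\|\le C\varepsilon$. We fix $\varepsilon$ so that this is at most $\frac12$. The last coordinate of $(I-S)Ax_n$ then gives
$$r(x_n)\ge(1-b)\sigma_d\langle x_n,e_d\rangle\ge\frac{(1-b)\varepsilon}{2n_d}.$$

It remains to treat $n_d<1/\varepsilon$. If $n_1<1/\varepsilon$, Example 2.3 gives $r(x_n)\ge\varepsilon/4$. Otherwise, let $d'<d$ be the largest index with $n_{d'}\ge1/\varepsilon$. Then $n_{d'}<\varepsilon^{-2}$, and the construction in dimension $d'$ gives $r(x_n)\ge(1-b)\varepsilon^3/2$. Both bounds suffice, since $n_d\ge1$. □

We next show that for affine mappings no sequence of weights gives a worse order. For general mappings, the number of square roots lost is still linear in $d$.

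**Theorem 4.2.** *For all $d,n\ge1$,*
$$F_d^{\rm aff}(n)\le Cn^{-1/2^d}\qquad\text{and}\qquad F_d(n)\le Cn^{-1/2^{1700d}}.$$

*Proof.* By (8), there is $k_1\le n$ with $r(x_{k_1})\le L/\sqrt n$. We use the following fact, which is immediate by induction: if $C_0^2\ge L$, then
$$m_1\le Ln^{-1/2}\ \text{ and }\ m_{i+1}\le C_0\sqrt{m_i}\qquad\text{imply}\qquad m_i\le C_0^2\,n^{-1/2^i}. \tag{17}$$

*Case 1: affine mappings.* Translate so that $p=0$. Then every $V_k$ is linear and $r$ is a seminorm. We may assume $x_{k_1}\ne0$. We construct orthogonal projections $P_i$ of rank $i$ with increasing ranges, and put
$$m_i=\max_{k_1\le k\le n}r(P_ix_k)\le L.$$
Let $P_1$ project onto $\mathbb Rx_{k_1}$. Since $\|x_k\|\le\|x_{k_1}\|$ for $k\ge k_1$, we have $m_1\le L/\sqrt n$.

Given $P_i$, put $Q=I-P_i$. Stop if $Qx_k=0$ for all $k\in[k_1,n]$. Otherwise, since $Qx_{k_1}=0$, the largest of these vectors in norm has the form $z=Qx_{k+1}$ with $k_1\le k<n$. Put $u=Qx_k$ and $y=P_ix_k$. From $z=QV_ku+Q(V_ky-y)$ we get
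$$\|u\|\le\|z\|\le\|V_ku\|+Lm_i.$$
By (6) and (7),
$$r(u)^2\le L^2(\|u\|^2-\|V_ku\|^2)\le2L^3m_i.$$
Moreover, $\|z-u\|\le\|x_{k+1}-x_k\|\le L(r(u)+m_i)$. Hence $r(z)\le C\sqrt{m_i}$.

Adjoin $z$ to the range of $P_i$ to obtain $P_{i+1}$. By maximality of $\|z\|$, each $P_{i+1}x_l$ with $k_1\le l\le n$ equals $P_ix_l+\lambda z$ with $|\lambda|\le1$. Therefore
$$m_{i+1}\le m_i+r(z)\le C\sqrt{m_i}.$$
The process stops at some $i\le d$, and then $r(x_n)\le m_i$. The first bound follows from (17).

*Case 2: general mappings.* Put $K=3L^{5/2}$. We claim that, for $x,y$ in the unit ball about $p$ and every $k$,
$$r(x)>K\sqrt{r(y)}\qquad\text{implies}\qquad\|V_kx-y\|<\|x-y\|. \tag{18}$$
If the conclusion fails, then $\|V_kx-V_ky\|\ge\|x-y\|-Lr(y)$. By (6), $\|g_kx-g_ky\|^2\le4Lr(y)$. Since $r(y)\le L$, (7) gives
$$r(x)\le L^2r(y)+2L^{3/2}\sqrt{r(y)}\le K\sqrt{r(y)}.$$
This proves (18).

We define indices $k_1<k_2<\dots$ and points $y_j=x_{k_j}$. Given $k_j$, let $l$ be the last index in $[k_j,n]$ with $r(x_l)\le K\sqrt{r(y_j)}$. It exists because $k_j$ itself qualifies. If $l=n$, stop and put $M=j$. Otherwise put $k_{j+1}=l+1$. By (7), $r(x_{l+1})\le(1+L^2)r(x_l)$, so
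$$r(y_j)<r(y_{j+1})\le(1+L^2)K\sqrt{r(y_j)}.$$
In particular, the points $y_j$ are distinct.

By (18) and the choice of $l$, the distance $\|x_k-y_j\|$ decreases for $k_{j+1}\le k\le n$. Lemma 2.4 therefore applies, and $M+1\le1700d$. Since $r(x_n)\le K\sqrt{r(y_M)}$, the second bound follows by applying (17) to $r(y_1),\dots,r(y_M),r(x_n)$. □

**Corollary 4.3.** *Uniformly in $d,n\ge1$,*
$$cn^{-1/2^d}\le F_d^{\rm aff}(n)\le Cn^{-1/2^d}.$$

Because the constants do not depend on $d$, the two theorems also locate the order of the dimension at which a uniform guarantee is lost.

**Corollary 4.4.** *If $d_n=o(\log\log n)$, then $F_{d_n}(n)\to0$. If $n\ge4$ and $d\ge\log_2\log_2n$, then $F_d^{\rm aff}(n)\ge c$, even for nondecreasing weights.*

*Proof.* In the first case, $2^{-1700d_n}\log n\to\infty$, and Theorem 4.2 applies. In the second, $n^{-1/2^d}\ge\frac12$, and Theorem 4.1 applies. □

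## References

[1] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202.

[2] J. M. Borwein, G. Li and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., **27** (2017), 1–33.

[3] M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math., **227** (2018), 163–188.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18** (2002), 441–453.

[5] A. Cegielski, S. Reich and R. Zalas, *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization, **69** (2020), 605–636.

[6] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

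[7] Y. Censor and A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600.

[8] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), 757–772.

[9] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry, *How catastrophic can catastrophic forgetting be in linear regression?*, Conference on Learning Theory (2022), arXiv:2205.09588.

[10] A. Moudafi, *A note on the split common fixed-point problem for quasi-nonexpansive operators*, Nonlinear Anal., **74** (2011), 4083–4087.

[11] S. Reich and R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, Numer. Algorithms, **94** (2023), 1217–1242.

[12] D. Wu and M. Postolache, *Two iterative algorithms for solving the split common fixed point problems*, Filomat, **34** (2020), 4375–4386.
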